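# The Best Tracking Rate under Joint Position, Velocity and Acceleration Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a desired trajectory may use the full position, velocity and acceleration range of a joint, a controller that respects the same limits has no reserve for correcting errors. This paper determines how fast the error can nevertheless be removed without preview of the trajectory. We consider fully actuated manipulators with a known model, in continuous time, with constant joint-wise limits that are symmetric in velocity and acceleration. For each joint, the best exponential rate that can be guaranteed for all feasible trajectories is the positive root $\gamma$ of

$$\gamma\theta\tanh(\gamma T/2)=1.$$

Here $T$ is the duration of the fastest rest-to-rest motion across the joint range, and $\theta$ is its acceleration time. We construct a controller that attains this rate from every viable initial state and prove that no causal controller within the limits does better. As a consequence, if the desired trajectory keeps a relative margin $\eta$ from all the limits, the least worst-case time to reach exact tracking is $\gamma^{-1}\ln(1/\eta)+O(1)$.

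## I. INTRODUCTION

A motion planner is often allowed to use all the range, speed and acceleration that a robot has. The tracking controller is bound by the same limits. While the desired trajectory saturates one of them, the controller can therefore correct an error in one direction only. This paper asks what convergence rate can be guaranteed when all that is known about the future of the trajectory is that it is feasible.

Parametrization of the feasible states is one way to combine tracking with limit avoidance. Charbonneau, Nori and Pucci used it for position limits [1]. Pasandi and Pucci extended it to position and velocity limits, for desired trajectories that obey the same limits as the robot [2]. Our question comes from their setting. However, their guarantee is local, their law does not bound the acceleration, and their simulations show large torques near the limits.

Barrier Lyapunov functions [3], viability bounds [4] and safety filters for integrator chains [5] also keep a system within its limits, and the last two account for bounded inputs. They do not identify the best tracking rate that the limits permit.

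Online trajectory generators do achieve optimal transients under bounds on the derivatives. They respond in minimum time to inputs such as steps and ramps [6], or reach a given target state in minimum time [7]. This optimality does not cover a target that keeps manoeuvring unpredictably.

Such a target is an evader with the same capabilities as its pursuer. Bounds on the approach time are known for the lion and man game, where the players have no inertia [8]. For inertial players there are qualitative results on avoiding a simultaneous match of position and velocity [9]. A finite maximal convergence rate also occurs for linear feedback acting through an intermittent input [10]. To our knowledge, the optimal rate for a joint with position, velocity and acceleration limits has not been determined.

This paper determines it exactly for symmetric velocity and acceleration limits. Some exponential rate is easy to obtain by following a scaled copy of the desired trajectory, in the spirit of the lion's radial strategy and of the convexity arguments in [11]. We use scaling only for start-up. The optimal rate comes from a parametrization of the joint state by one exogenous variable, which interpolates between two moving extreme states. Interpolation between extreme states goes back to vertex control [12], and shrinking error envelopes are familiar from funnel control [13]. The new elements are the envelope itself and the matching lower bound.

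Section II fixes the notation and Section III states the problem. Section IV constructs the controller. Section V establishes its optimality and evaluates the rate for a humanoid leg. Section VI concludes, and the Appendix contains the proofs.

## II. NOTATION

- $[a]^+=\max\{a,0\}$.
- Bold symbols are vectors over all joints. Plain symbols refer to one joint.
- $q$ is the joint position, measured from the middle of its range.
- $r$ is the desired trajectory, with $v=\dot r$ and $w=\ddot r$.
- $x=q-r$ is the tracking error.
- Relations involving derivatives of Lipschitz functions hold almost everywhere.

## III. PROBLEM STATEMENT

Consider a fully actuated manipulator

$$M(\mathbf q)\ddot{\mathbf q}+\mathbf h(\mathbf q,\dot{\mathbf q})=\boldsymbol\tau,$$

where $M$ is the inertia matrix and $\mathbf h$ collects the Coriolis, centrifugal and gravity terms. Each joint has its own positive constants $L,V,A$ and must satisfy

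$$|q|\le L,\qquad |\dot q|\le V,\qquad |\ddot q|\le A. \tag{1}$$

Let $\mathcal F$ be the convex set of functions on $[0,\infty)$ that have a Lipschitz derivative and satisfy (1). Its elements are called *feasible*. A state is *viable* if some feasible trajectory starts from it.

***Assumption 1.*** The model is known, the state is measured, and the torque is applied in continuous time.

***Assumption 2.*** The desired trajectory is feasible and the initial state is viable.

The torque $\boldsymbol\tau=M\mathbf u+\mathbf h$ gives $\ddot{\mathbf q}=\mathbf u$, so the joints can be treated one at a time.

Fix the initial state. An *admissible controller* is a map $r\mapsto q$ from $\mathcal F$ to $\mathcal F$ whose outputs start from that state and which is causal: desired trajectories that agree on $[0,t]$ produce outputs that agree on $[0,t]$. The controller may have memory, may be discontinuous, and may use the current value of $\ddot r$. We seek the largest exponential rate of decay of $x$ that an admissible controller can guarantee for all $r\in\mathcal F$.

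Define

$$\nu=\min\{V,\sqrt{2AL}\},\qquad \theta=\frac{\nu}{A},\qquad T=\frac{2L}{\nu}+\theta .$$

A *stroke* is the fastest rest-to-rest motion from one end of the range to the other. It accelerates fully for time $\theta$, cruises at speed $\nu$ for time $T-2\theta\ge0$, and brakes fully for time $\theta$. Let $\gamma$ be the unique positive root of

$$\gamma\theta\tanh(\gamma T/2)=1. \tag{2}$$

In the construction and the proofs we use $\theta$ as the unit of time and $\nu\theta$ as the unit of length. Then

$$A=\nu=\theta=1,\qquad L\ge\tfrac12,\qquad T=2L+1,\qquad V\ge1,$$

and $V=1$ whenever $L>\frac12$. The theorems are stated in the original units.

For $t\ge1$, the state of a feasible trajectory lies in the compact convex set

$$\mathcal R=\{(r,v): |v|\le1,\ |r|+v^2/2\le L\}.$$

This is Landau's classical argument. Taylor's formula gives $|r+sv|\le L+s^2/2$ for $|s|\le1$. Taking $s=\pm1$ gives $|v|\le1$ when $L=\frac12$, and otherwise $|v|\le V=1$. Taking $s=\pm v$ then gives the second inequality.

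## IV. CONTROLLER ARCHITECTURE

For $(r,v)\in\mathcal R$ define

$$\begin{aligned}
\xi_\pm&=\gamma\Big(\frac{1+v^2}{2}\mp r\Big), & C_\pm&=\cosh\xi_\pm,\\
B_\pm&=\sinh\xi_\pm\mp v\cosh\xi_\pm, & P_\pm&=L\mp r+\frac{v^2-1}{2}.
\end{aligned}$$

Given gains $k_1,k_2>0$ and a time offset $s_0$, let

$$\phi(s)=\frac{1}{k_2/\gamma+e^{\gamma(s-s_0)}},\qquad m_\pm=\phi(t\mp v),\qquad \delta_\pm=[m_\pm C_\pm-(1\pm v)]^+ .$$

The two extreme positions and their associated velocities are

$$\begin{aligned}
U_\pm&=r\pm\big(m_\pm B_\pm+k_1m_\pm^2P_\pm-\tfrac12\delta_\pm^2\big),\\
p_\pm&=v\mp(m_\pm C_\pm-\delta_\pm).
\end{aligned}$$

The clock $t-v$ stops while the desired trajectory has full positive acceleration, and $t+v$ stops while it has full negative acceleration. The terms $\delta_\pm$ saturate the velocities at $\mp1$. The terms in $k_1$ keep the envelope $[U_-,U_+]$ open at full speed and inside the joint range.

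We parametrize the joint state by an exogenous variable $\lambda\in[0,1]$:

$$q=\lambda U_++(1-\lambda)U_-,\qquad \dot q=\lambda p_++(1-\lambda)p_- . \tag{3}$$

The control policy that maintains (3) is

$$u=\lambda u_++(1-\lambda)u_-, \tag{4}$$

where

$$\lambda=\frac{q-U_-}{U_+-U_-},\qquad u_\pm=\dot p_\pm+\kappa(\dot U_\pm-p_\pm),\qquad \kappa=\frac{p_--p_+}{U_+-U_-}.$$

It depends only on $t$ and the current values of $q,r,v,w$.

***Lemma 1.*** There are $k_1,k_2>0$ and $0<m_*\le\min\{1,\gamma/(2k_2)\}$, depending only on $L$, with the following property. For all $r\in\mathcal F$ and all $s_0$, at times $t\ge1$ with $\max\{m_+,m_-\}\le m_*$:

- L1.1) $-L\le U_-<U_+\le L$;
- L1.2) $\dot U_+\ge p_+$ and $\dot U_-\le p_-$;
- L1.3) $|p_\pm|\le1$ and $|u_\pm|\le1$.

Fix these constants and put $\varepsilon_0=\frac12e^{-2\gamma}m_*$. Three start-up phases bring the joint to a state of the form (3).

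**S1.** Brake fully, move to rest at $q=0$, and wait until a fixed time $t_1\ge1$ that depends only on the limits.

**S2.** Follow $q=(1-\varepsilon(t))r$. Here $\varepsilon$ is a fixed smooth function that decreases from $1$ to $\varepsilon_0$, has zero derivative at both ends, and satisfies $(L+2)|\dot\varepsilon|+L|\ddot\varepsilon|\le\varepsilon_0$.

**S3.** Follow $q=(1-\varepsilon_0)r+\varepsilon_0z$. Here $z$ is a fixed feasible motion with $|\dot z|\le1$ that starts from rest at $0$ and visits $-L,L,-L,L$ in this order. End the phase at the first zero $t_0$ of

$$\Sigma=x-(n_+B_++k_1n_+^2P_+)+(n_-B_-+k_1n_-^2P_-),\qquad n_\pm=\frac{[\mp\dot x]^+}{C_\pm}.$$

If $\dot x(t_0)=0$, then also $x(t_0)=0$, and we apply $u=w$ from then on. Otherwise exactly one of $n_\pm(t_0)$ is positive. We choose $s_0$ so that $m_\pm(t_0)=n_\pm(t_0)$ for that sign, and apply (4).

***Theorem 1.*** Under Assumptions 1 and 2, this controller is well defined and admissible. There is a constant $K$, depending only on $L,V,A$, such that

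$$|x(t)|+\theta|\dot x(t)|\le Ke^{-\gamma t}\qquad\text{for all } t\ge0 \text{ and all } r\in\mathcal F.$$

No distance between the desired trajectory and the limits is required. The set of initial states cannot be enlarged, since from any other state a limit must be violated. The start-up phases and the constant $K$ are not optimized.

## V. OPTIMALITY RESULTS

### A. No admissible controller is faster

The obstruction is a pick-and-place motion with pauses of unknown length. During a pause, the joint must approach the end of the range quickly to reduce the error. If it approaches too quickly, a sudden stroke leaves it behind.

***Theorem 2.*** Let Assumptions 1 and 2 hold, and consider any admissible controller.

- T2.1) There is $r\in\mathcal F$, made of strokes and pauses at the ends of the range, such that
$$\sup_{s\ge t}|x(s)|\ge Le^{-\gamma(t+2T)}\qquad\text{for all }t\ge0.$$
- T2.2) Let $r$ start from rest at an end farthest from $q(0)$ and alternate independent random pauses with strokes. The first pause is exponential with rate $\gamma-1/\theta$. Each later pause is zero with probability $e^{-\gamma T}$ and otherwise has the same exponential law. If the controller is measurable, then
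$$\mathbb E\max_{t\le s\le t+T}\big(|x(s)|+\theta|\dot x(s)|\big)\ge Le^{-\gamma(t+2T)}\qquad\text{for all }t\ge0.$$

Theorems 1 and 2 show that $\gamma$ is the optimal rate and that it is attained. By T2.2, the obstruction does not need a planner that reacts to the robot. For a manipulator, the optimal rate is the smallest of the joint rates: Theorem 1 applies to every joint, and Theorem 2 applies to the slowest one with the other desired trajectories held fixed.

The same constant measures the benefit of a planning margin. For $0<\eta<1$, let $T_\eta$ be the infimum of the times $t$ for which some admissible controller achieves $q=r$ on $[t,\infty)$ for every $r\in(1-\eta)\mathcal F$.

***Corollary 1.*** Under Assumptions 1 and 2, there is a constant $K'$, depending only on $L,V,A$, such that

$$\frac1\gamma\ln\frac1\eta-2T\le T_\eta\le\frac1\gamma\ln\frac1\eta+K'.$$

***Remark 1.*** The worst-case bound persists if desired trajectories must be smooth and, as in [2], strictly inside the limits. The proof of T2.1 uses only trajectories that start from rest. Extend each one as a constant to negative times, convolve it with a smooth probability density supported in $[0,\eta\theta]$, and multiply by $1-\eta$. This operation is causal and changes $r$ by at most $\eta(L+V\theta)$. Composing it with the controller and letting $\eta\to0$ shows that the supremum of $\sup_{s\ge t}|x(s)|$ over the smaller class is still at least $Le^{-\gamma(t+2T)}$.

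***Remark 2.*** The limit on the rate is due to the lack of preview. Every $(r,v)\in\mathcal R$ is reached by full acceleration from rest at $r-v|v|/2\in[-L,L]$. A trajectory known in advance can therefore be joined exactly in bounded time.

### B. Values of the rate

Since $T\ge2\theta$, equation (2) gives

$$1<\gamma\theta\le1.1996\ldots,$$

where the upper value is the positive root of $s\tanh s=1$. It is attained exactly when $V\ge\sqrt{2AL}$. The optimal rate thus always lies between $A/\nu$ and $1.2\,A/\nu$. It tends to $A/V$ as the range grows, and to infinity as the acceleration limit is removed.

The table evaluates (2) for the iCub position and velocity limits listed in [2]. That paper gives no acceleration limit, so we take $A=180$ deg/s² for illustration.

| Joint | $2L$ [deg] | $V$ [deg/s] | $\theta$ [s] | $T$ [s] | $\gamma$ [1/s] |
|---|---|---|---|---|---|
| hip pitch | 165 | 45 | 0.25 | 3.92 | 4.00 |
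| hip roll | 110 | 90 | 0.50 | 1.72 | 2.11 |
| knee | 120 | 90 | 0.50 | 1.83 | 2.09 |

## VI. CONCLUSIONS

Under the limits (1), a joint can track every feasible trajectory without preview, and the best guaranteed exponential rate is the root of (2). The same number governs the time needed for exact tracking when the planner leaves a small margin.

The controller relies on an exact model and continuous time, and it has not been tested in simulation or on hardware. Asymmetric limits, jerk limits and torque limits that couple the joints are not covered and are natural next cases.

## APPENDIX

### A. Proof of Lemma 1

Write $\mu=\max\{m_+,m_-\}$ and $\bar C=\max_{\mathcal R}C_\pm$. The positive constants $c_1,\dots,c_5$ introduced below depend only on $L$. We take

$$k_1=\max\{c_1^2,\ 4\bar C^2+16\bar Cc_5\},\qquad k_2=c_3k_1/c_4,$$

and choose $m_*$ last, so that every statement made "for small $\mu$" holds for $\mu\le m_*$. Constants in $O(\cdot)$ depend only on $L,k_1,k_2$.

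The reflection $r\mapsto-r$ exchanges the two subscripts, so one-sided claims need only be proved for the subscript $+$. We use throughout that

$$\phi'=-\gamma\phi+k_2\phi^2,\qquad 0<k_2\phi<\gamma .$$

*Step 1: two inequalities.* On $\mathcal R$ we have $\xi_+\le\gamma T/2$. Hence (2) gives $\gamma\sinh\xi_+\le C_+$, and

$$G:=C_+-\gamma(1-v^2)\sinh\xi_+\ \ge\ v^2C_+ . \tag{5}$$

This is where the value of $\gamma$ enters. Next, expanding $2B_\pm=(1\mp v)e^{\xi_\pm}-(1\pm v)e^{-\xi_\pm}$ gives

$$e^{\gamma v}B_++e^{-\gamma v}B_-=(1-v)e^{-\gamma r}\sinh\frac{\gamma(1+v)^2}{2}+(1+v)e^{\gamma r}\sinh\frac{\gamma(1-v)^2}{2}. \tag{6}$$

This is nonnegative on $\mathcal R$ and positive when $|v|<1$.

*Step 2: position limits.* Let $y=L-r$, so that $v^2/2\le y\le2L$. The function $B_+$ is Lipschitz on $\mathcal R$, and $B_+(L,0)=\sinh(\gamma(\frac12-L))\le0$. Hence $B_+\le c_1\sqrt y$. Also $P_+\le2y-\frac12$. For small $\mu$ we have $k_1m_+^2\le\frac14$, and therefore

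$$U_+-L\le-\tfrac12y+c_1m_+\sqrt y-\tfrac12k_1m_+^2\le0,$$

because $k_1\ge c_1^2$.

*Step 3: width of the envelope.* We claim that, for small $\mu$,

$$U_+-U_-\ge(k_1/4-\bar C^2)\mu^2 . \tag{7}$$

On $\mathcal R$ we have $P_\pm\ge v^2-\frac12$, and $B_+=-e^{-\xi_+}<0$ at $v=1$. By compactness there is $\beta\in(0,1)$, depending only on $L$, such that $B_+\le0$ and $P_\pm\ge\frac14$ whenever $v\ge1-\beta$.

For such $v$, the bound $(\ln\phi)'\ge-\gamma$ gives $m_+\le e^{2\gamma v}m_-$. By (6),

$$m_+B_++m_-B_-\ge m_-(e^{2\gamma v}B_++B_-)\ge0 .$$

Since $\delta_\pm\le\bar C\mu$, (7) follows. The case $v\le-1+\beta$ is symmetric.

For $|v|\le1-\beta$, expression (6) has a positive lower bound. Moreover $m_\pm=\phi(t)e^{\pm\gamma v}(1+O(\mu))$ and $\phi(t)\ge e^{-\gamma}\mu$. Thus $U_+-U_-\ge c_2\mu-O(\mu^2)$, which implies (7) for small $\mu$. Together with Step 2, this proves L1.1.

*Step 4: motion of the envelope.* Drop the subscript $+$ and let $\sigma=1-w\in[0,2]$. Then

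$$\dot\xi=-\gamma v\sigma,\qquad \dot P=-v\sigma,\qquad \dot m=\sigma(-\gamma m+k_2m^2).$$

Put $\hat p=v-mC$, so that $\delta=[-1-\hat p]^+$ and $p=\hat p+\delta=\max\{\hat p,-1\}$. Differentiation gives

$$\begin{aligned}
\dot{\hat p}&=w+\sigma\alpha,\qquad \alpha:=\gamma m(C+v\sinh\xi)-k_2m^2C,\\
\tfrac{d}{dt}(r+mB)&=\hat p+\sigma(mG+k_2m^2B),\\
\tfrac{d}{dt}\big(-\tfrac12\delta^2\big)&=\delta\dot{\hat p}=\delta-\sigma(1-\alpha)\delta .
\end{aligned}$$

Consequently $\dot U-p=\sigma R$, where

$$R=mG-(1-\alpha)\delta+k_2m^2B+k_1m^2\big(2(k_2m-\gamma)P-v\big).$$

Since $0<k_2m<\gamma$, the last term is at most $c_3k_1m^2$ in absolute value.

We have $C+v\sinh\xi\ge e^{-|\xi|}$. Hence, for small $\mu$, $0\le\alpha\le\frac12$ and $mC\le\frac12$. We also have $mG\ge\delta$. This follows directly from (5) if $\delta=0$, and otherwise (5) gives

$$mG-\delta\ge(1+v)\big(1-mC(1-v)\big)\ge0 .$$

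If $G=0$, then $v=0$ and $B=C/\gamma>0$. If $v=-1$, then $B=e^\xi>0$. The continuous function $\max\{B,\min\{G,1+v\}\}$ therefore has a minimum $c_4>0$ on $\mathcal R$. There are two cases.

- Where $B\ge c_4$, we get $R\ge(k_2c_4-c_3k_1)m^2=0$.
- Elsewhere $G\ge c_4$ and $1+v\ge c_4$. For small $\mu$ this gives $\delta=0$ and $R\ge c_4m-O(m^2)\ge0$.

This proves L1.2. For small $\mu$ we also have $R\le c_5\mu$, where $c_5=1+\max_{\mathcal R}G$.

*Step 5: velocity and acceleration limits.* By construction,

$$-1\le p_+\le v\le p_-\le1,\qquad p_--p_+\le2\bar C\mu .$$

By (7) and the choice of $k_1$, we have $U_+-U_-\ge4\bar Cc_5\mu^2$. Hence $0\le\kappa R\le\frac12$.

Almost everywhere, $\dot p_+$ equals $\dot{\hat p}$ or $0$. In the first case,

$$u_+=w+(1-w)(\alpha+\kappa R)\in[w,1].$$

In the second case, $u_+=\sigma\kappa R\in[0,1]$. This proves L1.3. ∎

### B. Proof of Theorem 1

*Start-up.* Full braking has the shortest stopping distance, so it respects (1) from any viable state. Thus S1 is feasible and takes bounded time. In S2,

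$$|\dot q|\le1-\varepsilon+L|\dot\varepsilon|\le1,\qquad |\ddot q|\le1-\varepsilon+2|\dot\varepsilon|+L|\ddot\varepsilon|\le1,$$

and $|q|\le L$. Phase S3 is feasible by convexity and has $|\dot q|\le1$. Position and velocity are continuous between the phases.

In S3, the error $x=\varepsilon_0(z-r)$ is successively $\le0$, $\ge0$, $\le0$ and $\ge0$ at the four visits. It therefore has a nonnegative interior maximum between the first and third visits, and a nonpositive interior minimum between the second and fourth. At both points $\dot x=0$, so $\Sigma=x$. By continuity, $\Sigma$ vanishes no later than the fourth visit. Hence $t_0$ is bounded in terms of the limits alone.

If $\dot x(t_0)=0$, the error stays zero after $t_0$. By symmetry, it remains to treat $\dot x(t_0)<0$. Then $0<n_+\le2\varepsilon_0<\gamma/k_2$, so the required $s_0$ exists. At $t_0$ we have $v-m_+C_+=\dot q\ge-1$, so $\delta_+=0$ and $\dot q=p_+$. The equation $\Sigma=0$ gives $q=U_+$. Thus (3) holds at $t_0$ with $\lambda=1$.

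*Tracking.* We have $\phi(t_0-1)\le e^{2\gamma}m_+(t_0)\le m_*$. Since $m_*\le\gamma/(2k_2)$, this implies $e^{\gamma(t_0-1-s_0)}\ge1/(2m_*)$. Hence, for $t\ge t_0$,

$$\mu(t)\le\phi(t-1)\le m_*\min\{1,\,2e^{-\gamma(t-t_0)}\}, \tag{8}$$

and Lemma 1 applies on $[t_0,\infty)$.

Eliminating $\lambda$ from (3) gives a linear first-order equation for $q$ with locally Lipschitz coefficients. Its solution from $q(t_0)$ exists for all $t\ge t_0$ and satisfies

$$(U_+-U_-)\dot\lambda=-\lambda(\dot U_+-p_+)+(1-\lambda)(p_--\dot U_-). \tag{9}$$

By L1.2, this equation leaves $[0,1]$ invariant.

Differentiating the second equation in (3) and using (9) gives $\ddot q=\lambda u_++(1-\lambda)u_-$. The feedback (4) is affine in $q$ with locally bounded coefficients, so this $q$ is the unique closed-loop solution.

Thus $q$, $\dot q$ and $\ddot q$ are convex combinations of $U_\pm$, $p_\pm$ and $u_\pm$, respectively. By L1.1 and L1.3 they satisfy (1). Equation (3) also gives $|x|+|\dot x|=O(\mu)$. The error is bounded before $t_0$, and $t_0$ is bounded, so (8) yields the stated estimate. Every phase and every switch uses only current and past data, so the controller is causal. ∎

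### C. Proof of Theorem 2

Equation (2) is equivalent to

$$\rho:=e^{-\gamma T}=\frac{\gamma-1}{\gamma+1}.$$

Whenever $r$ is at rest at an end of the range, let $d\ge0$ be the distance from $q$ to that end. Thus $(d,\dot d)=(x,\dot x)$ at $-L$, and $(d,\dot d)=-(x,\dot x)$ at $L$.

Consider a stroke that leaves $-L$ at time $s$. Since $q$ obeys (1), the error $x$ is concave while $r$ accelerates, nonincreasing while $r$ cruises, and convex while $r$ brakes. Here we use that $V=1$ whenever the cruise has positive length. Hence

$$(x-\dot x)(s+T)\le x(s+T-1)\le x(s+1)\le(x+\dot x)(s).$$

By reflection, a stroke in either direction satisfies

$$(d-\dot d)(s+T)\ge-(d+\dot d)(s),\qquad |x(s+1)|\ge-(d+\dot d)(s). \tag{10}$$

*Proof of T2.1.* Start $r$ from rest at an end farthest from $q(0)$, so that $d(0)\ge L$. At each visit to an end, begin the next stroke at the first instant at which $\dot d+\gamma d\le0$. This may be the instant of arrival. If there is no such instant, stay forever.

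This rule defines a fixed element of $\mathcal F$. Indeed, given the first $j$ strokes, apply the controller to the trajectory that rests forever after them, and read the next departure time from its output. By causality, appending the next stroke does not change the output up to that time. Departures are at least $T$ apart, so the induction defines $r$ on $[0,\infty)$.

At rest instants put

$$N=\max\{(1+\gamma)d,\ d-\dot d\}.$$

Before a departure we have $\dot d+\gamma d>0$, so $N=(1+\gamma)d$ and $e^{\gamma t}N$ is nondecreasing. At a departure we have $N=d-\dot d$, and

$$-(d+\dot d)-\rho N=-\frac{2}{\gamma+1}(\dot d+\gamma d)\ge0 .$$

By (10), $N(s+T)\ge\rho N(s)$ and $|x(s+1)|\ge\rho N(s)$ for every departure time $s$. It follows that $N(s)\ge(1+\gamma)Le^{-\gamma s}$ at every rest instant $s$.

Every interval $[t,t+T]$ contains a rest instant $s$. If it is not a departure, then $|x(s)|\ge Le^{-\gamma s}$. If it is, then $|x(s+1)|\ge Le^{-\gamma(s+T)}$. Both cases give T2.1.

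*Proof of T2.2.* Define a right-continuous process by

$$X(t)=\begin{cases}(1+\gamma)e^{\gamma t}d(t)&\text{during a pause},\\ -e^{\gamma(s+T)}(d+\dot d)(s)&\text{during a stroke begun at time }s.\end{cases}$$

Condition on the history up to the start $a$ of a nonzero pause, and let $S$ be its end. By causality, $d$ agrees up to $S$ with a fixed $C^1$ function. Since $(\gamma-1)/\rho=\gamma+1$, the conditional mean of $X(\min\{t,S\})$ for $t\ge a$ is

$$(1+\gamma)e^{(\gamma-1)a}\Big[e^td(t)-\int_a^te^s(d+\dot d)(s)\,ds\Big]=X(a).$$

During a stroke, $X$ is constant. At an arrival time $a$, before the next pause is drawn, the conditional mean of $X(a)$ is

$$e^{\gamma a}\big[(1-\rho)(1+\gamma)d-(d+\dot d)\big](a)=e^{\gamma a}(d-\dot d)(a).$$

By (10), this is at least the value of $X$ during the preceding stroke.

On a bounded interval, both $X$ and the number of strokes are bounded. Summing over the phases therefore gives $\mathbb E X(t+T)\ge X(0)\ge(1+\gamma)L$. On the other hand,

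$$|X(t+T)|\le(1+\gamma)e^{\gamma(t+2T)}\max_{[t,t+T]}(|x|+|\dot x|).$$

Taking expectations proves T2.2. ∎

### D. Proof of Corollary 1

Suppose that a controller achieves exact tracking on $(1-\eta)\mathcal F$ from time $t$ on. Feeding it $(1-\eta)r$ gives an admissible controller whose error is at most $\eta L$ after $t$, for every $r\in\mathcal F$. By T2.1, $\eta\ge e^{-\gamma(t+2T)}$. This is the lower bound.

For the upper bound, work in normalized units and take $K\ge1$. Run the controller of Theorem 1 until time $\gamma^{-1}\ln(4K/\eta)$, when $|x|+|\dot x|\le\eta/4$. Since $L\ge\frac12$ and $V\ge1$, the state $(x,\dot x)/\eta$ is viable. As in S1, a feasible motion $z$ brings it to rest at $0$ in a time bounded independently of $\eta$.

Continue with $q=r+\eta z$. For $r\in(1-\eta)\mathcal F$, this is feasible by convexity and equals $r$ once $z$ has stopped. To make the controller admissible on all of $\mathcal F$, let it brake to rest from the infimum of the times by which $r$ has left the restrictions of $(1-\eta)\mathcal F$. Up to that time the output agrees with feasible trajectories, so the state is viable there. This rule is causal and never acts on $(1-\eta)\mathcal F$. ∎
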